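\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\numberwithin{equation}{section}

\begin{document}

\title{On the magnetization of mixed even-spin models below the
ferromagnetic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed even-spin Sherrington-Kirkpatrick (SK) model with a
nonzero two-spin term, a Curie-Weiss (CW) interaction of strength
$\beta\geq0$, and a centered, possibly vanishing, Gaussian field. Below the
ferromagnetic threshold $\beta_c$, the CW interaction does not change the
limiting free energy. We determine its effect at the next order in two cases:
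all even interactions are present and $\beta<\beta_c$, or $\beta$ is smaller
than the inverse temperature of the two-spin term. The second case contains
the whole spin glass phase of the original SK model in zero field. We show:
(i) Under the averaged Gibbs measure, the magnetization satisfies a central
limit theorem whose variance is an explicit functional of the Parisi measure.
(ii) The CW interaction shifts the mean logarithm of the partition function by
an explicit constant. (iii) The variance diverges at $\beta_c$ with exponent
$3/2$ in the original zero-field model at every low temperature, and with
exponent $1$, $3/2$ or $2$ when all even interactions are present. We also
find, without the CW term, the limiting distribution of a Gibbs sample over
the eigenvectors of the coupling matrix.
\end{abstract}

\section{Introduction}

In the model of Sherrington and Kirkpatrick \cite{SK} the couplings may have a
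positive mean, which amounts to adding a Curie-Weiss (CW) interaction to a
spin glass. Chen \cite{Chen} studied this SK model with ferromagnetic
interaction (SKFI) for general even mixtures. He expressed its free energy
through that of the SK model and proved that, for typical parameters and a
centered field, the squared magnetization is a lower bound for the absolute
overlap. When the CW interaction is too weak to magnetize the system, his
formula returns the SK free energy and his inequality is empty. This leads to
the following questions. (i) What trace does such an interaction leave on the
magnetization and on the partition function? (ii) Is there still a relation
between the magnetization and the overlap? (iii) How is the approaching
ferromagnetic transition seen from inside the spin glass phase?

To describe what is known, consider the original two-spin model in zero field,
with SK inverse temperature $b$ and CW strength $\beta$. The fluctuations of
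the free energy were found by Banerjee \cite{Ban} for $b,\beta<1$ and by Dey
and Kang \cite{DK} in the ferromagnetic phase; see \cite{BL} for spherical
spins. For $b>1$, Toulouse \cite{Tou} predicted that the magnetization appears
at $\beta=b$. This was recently proved by Pei \cite{Pei1}, using Lopatto's
work on the Parisi measure \cite{Lop}. In particular, the magnetization tends
to zero in the spin glass phase $b>1$, $\beta<b$. The finest result that we
know in this phase is \cite[Proposition 1.5]{DK}, which says that for
$\beta<1$ the ratio of the SKFI and SK partition functions is tight. It comes
from the first moment of the ratio, which is exponentially large when
$\beta>1$. We will answer the three questions in the whole spin glass phase of
this model, and up to the threshold in the class of generic mixtures used in
\cite{Chen}.

We now define the model. Let $\B=(\beta_p)_{p\geq1}$ satisfy
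$\sum_p2^p\beta_p^2<\infty$. \emph{Throughout the paper, $\beta_1>0$ and $h$
is a centered Gaussian variable with variance $s^2\geq0$.} For
$\s\in\Sigma_N=\{-1,1\}^N$ put
$$
H_N^{SK}(\s)=\sum_{p\geq1}\beta_pH_{N,p}(\s),\qquad
H_{N,p}(\s)=\frac1{N^{p-1/2}}\sum_{i_1,\ldots,i_{2p}\leq N}
g_{i_1,\ldots,i_{2p}}\sigma_{i_1}\cdots\sigma_{i_{2p}},
$$
with i.i.d.\ standard Gaussian coefficients. The covariance of $H_N^{SK}$ is
$N\xi(R_{1,2})$, where $\xi(x)=\sum_p\beta_p^2x^{2p}$ and
$R_{\ell,\ell'}=\s^\ell\cdot\s^{\ell'}/N$. For $\beta\geq0$ the SKFI
Hamiltonian is
\begin{equation}
H_N(\s)=\frac\beta2M(\s)^2+H_N^{SK}(\s)+\sum_{i\leq N}h_i\sigma_i,\qquad
M=\sqrt N\,m=\frac1{\sqrt N}\sum_{i\leq N}\sigma_i,
\end{equation}
where the $h_i$ are independent copies of $h$. We write $Z_N$ for the
partition function and $\la\cdot\ra$ for the Gibbs average over independent
replicas $\s^1,\s^2,\ldots$. A superscript $SK$ indicates $\beta=0$, and
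$F^{SK}(h)=\lim N^{-1}\E\ln Z_N^{SK}$. Chen's formula
\cite[Theorem 1]{Chen} reads
\begin{equation}\label{chen}
\lim_{N\to\infty}\frac1N\E\ln Z_N=\max_{|\mu|\leq1}
\Big\{F^{SK}(\beta\mu+h)-\frac{\beta\mu^2}2\Big\}.
\end{equation}
Finally, we write the two-spin term as
\begin{equation}
\beta_1H_{N,1}(\s)=\frac b2\,\s\cdot W\s,\qquad b=\sqrt2\beta_1,\qquad
W_{ij}=\frac{g_{i,j}+g_{j,i}}{\sqrt{2N}}.
\end{equation}
Thus $W$ is a GOE matrix with limiting spectrum $[-2,2]$. The original SK
model is the case $\xi(x)=b^2x^2/2$.

\section{Main results}

All proofs are given in Section \ref{proofs}. The letter $K$ denotes positive
constants that do not depend on $N$ and may change from line to line.

\subsection{The ferromagnetic threshold}

Let $\mathcal M$ be the compact space of probability measures on $[0,1]$. For
$\zeta\in\mathcal M$ let $\Phi_\zeta$ solve
$$
\partial_q\Phi_\zeta=-\frac{\xi''(q)}2\big(\partial_x^2\Phi_\zeta
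+\zeta([0,q])(\partial_x\Phi_\zeta)^2\big),\qquad \Phi_\zeta(x,1)=\ln\cosh x.
$$
With $\theta(q)=q\xi'(q)-\xi(q)$, the Parisi formula \cite{Tal06,TalB} is
$$
F^{SK}(h)=\min_{\zeta\in\mathcal M}\mathcal P(\zeta),\qquad
\mathcal P(\zeta)=\ln2+\E\Phi_\zeta(h,0)
-\frac12\int(\theta(1)-\theta(q))\,\zeta(dq).
$$
It also holds with $x+h$ in place of $h$. The minimizer $\nu$, called the
Parisi measure, is unique \cite{AC2}. Since $\mathcal P$ is jointly continuous
in $\zeta$ and the parameters, $\nu$ depends continuously on $(\B,s)$. By
\cite{Pan08}, in which the field counts as a one-spin interaction,
\begin{equation}\label{diff}
\frac{\partial F^{SK}}{\partial\beta_p}=\beta_p\Big(1-\int q^{2p}d\nu\Big),
\qquad
\frac{\partial F^{SK}}{\partial s}=s\Big(1-\int q\,d\nu\Big).
\end{equation}
Define
$$
\hat\zeta(q)=\int_q^1\zeta([0,r])\,dr,\qquad
\chi=\hat\nu(0)=1-\int q\,d\nu,\qquad \beta_c=\frac1\chi.
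$$

\begin{proposition}\label{threshold}
We have $b\leq\beta_c<\infty$, and
\begin{equation}\label{envelope}
F^{SK}(x+h)-F^{SK}(h)\leq\frac{\chi x^2}2\qquad(x\in\mathbb R).
\end{equation}
The ratio of the two sides tends to $1$ as $x\to0$. Consequently,
$\E\la m^2\ra\to0$ if $\beta<\beta_c$, and $\liminf_N\E\la m^2\ra>0$ if
$\beta>\beta_c$.
\end{proposition}

For the original model in zero field this is contained in \cite{DK,Pei1}. We
record the general case because it is an input to our proofs and shows that
$\beta_c$ is the right threshold.

\subsection{A central limit theorem for the magnetization}

We will assume one of the following conditions:
\begin{itemize}
\item[(A)] $\beta_p\neq0$ for every $p\geq1$, and $0\leq\beta<\beta_c$;
\item[(B)] $0\leq\beta<b$.
\end{itemize}
For the original model with $h=0$ and $b>1$ we have $\beta_c=b$ \cite{Pei1},
so (B) is the whole spin glass phase. We do not treat $\beta=\beta_c$, or the
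range $b\leq\beta<\beta_c$ when some $\beta_p$ vanishes. For $\beta<\beta_c$
set
\begin{equation}\label{v}
v_\beta(q)=\int_0^q\frac{dr}{(1-\beta\hat\nu(r))^2},\qquad 0\leq q\leq1.
\end{equation}

\begin{theorem}\label{clt}
Assume {\rm(A)} or {\rm(B)}. Under $\E\la\cdot\ra$, the variable $\sqrt N\,m$
converges in law, and with all its moments, to a centered Gaussian variable.
Its variance is
\begin{equation}\label{variance}
\lim_{N\to\infty}N\E\la m^2\ra=v_\beta(1)
=\int_0^1\frac{dq}{(1-\beta\hat\nu(q))^2}.
\end{equation}
Moreover,
\begin{equation}\label{shift}
\lim_{N\to\infty}\big(\E\ln Z_N-\E\ln Z_N^{SK}\big)
=\frac12\int_0^1\frac{\beta\,dq}{1-\beta\hat\nu(q)},
\end{equation}
and there is $\lambda\in(0,1]$ such that
\begin{equation}\label{frac}
\sup_N\E\big(Z_N/Z_N^{SK}\big)^\lambda<\infty.
\end{equation}
\end{theorem}

If $\nu=\delta_0$, the two limits are the CW values $(1-\beta)^{-1}$ and
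$-\frac12\ln(1-\beta)$. In general, the Taylor coefficients of
\eqref{variance} in $\beta$ are $(k+1)\int_0^1\hat\nu(q)^kdq$, and they
determine the monotone function $\hat\nu$. So the entire Parisi measure can be
recovered from the magnetization of a single replica at small $\beta$. Since
$Z_N\geq Z_N^{SK}$, the bound \eqref{frac} also transfers to $\ln Z_N$ every
limit theorem for $\ln Z_N^{SK}$ on a diverging scale. In the original
zero-field model with $b>1$, this extends the transfer in
\cite[Proposition 1.5]{DK} from $\beta<1$ to $\beta<b$.

In replica notation, the right side of \eqref{shift} is the $n\to0$ limit of
$-(2n)^{-1}\Tr\ln(1-\beta Q)$ for a Parisi matrix $Q$. This expression is
familiar from the uncondensed patterns of the Hopfield model \cite{AGS} and
from spherical models \cite{CS}. The main difficulty in proving
\eqref{shift} is to exclude magnetizations with $N^{-1/2}\ll|m|\ll1$. These
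are seen neither by the free energy nor by the limiting overlap distribution.

\subsection{Critical exponents}

Let $c$ be the smallest point in the support of $\nu$. Then $c>0$ if $s>0$
\cite[Chapter 14]{TalB}, and $c=0$ if $s=0$ \cite[Theorem 1]{AC1}. We use two
recent preprints. Pei \cite[Theorems 2 and 3(d)]{Pei2} proved that if $h=0$
and $0$ is an accumulation point of the support of $\nu$, then for some
$\nu'(0)>0$,
\begin{equation}\label{pei}
\nu([0,q])\sim\nu'(0)q\quad(q\downarrow0),\qquad
F^{SK}(x)-F^{SK}(0)\sim\frac{x^2}{2b}\quad(x\to0).
\end{equation}
Lopatto \cite{Lop} proved that $0$ is such an accumulation point in the
original zero-field model for every $b>1$.

\begin{theorem}\label{exponents}
Let $\delta=1-\beta/\beta_c$. As $\beta\uparrow\beta_c$:
\begin{enumerate}
\item if $s>0$, then $v_\beta(1)\sim c\,\delta^{-2}$;
\item if $h=0$ and $0$ is isolated in the support of $\nu$, then
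$v_\beta(1)\sim(\beta_c\nu(\{0\})\delta)^{-1}$;
\item if $h=0$ and $0$ is an accumulation point of the support of $\nu$, then
$\beta_c=b$ and
$$
\lim_{N\to\infty}N\E\la m^2\ra=v_\beta(1)
\sim\frac{\pi}{\sqrt{8b\nu'(0)}}\;\delta^{-3/2}.
$$
\end{enumerate}
The third case applies to the original zero-field model for every $b>1$.
\end{theorem}

When $h=0$, the quantity $N\E\la m^2\ra$ is the finite-volume susceptibility,
that is, the second derivative of $N^{-1}\E\ln Z_N$ in a uniform field at
zero. If one lets $N\to\infty$ before differentiating, \eqref{chen} and
Proposition \ref{threshold} give $\chi/(1-\beta\chi)$, which diverges with
exponent $1$. In the third case the two orders of limits therefore have
different critical exponents.

\subsection{The joint law of the magnetization and the overlap}

For $\zeta\in\mathcal M$, let $Q_\zeta$ be the law of the overlap array of the
Ruelle cascade with overlap distribution $\zeta$, with ones on the diagonal;
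see Section \ref{cascades}. Consider the property
\begin{equation}\label{C}
(|R_{\ell,\ell'}|)_{\ell,\ell'\geq1}\text{ converges in law to $Q_\nu$ under }
\E\la\cdot\ra^{SK}.
\end{equation}
It holds whenever all $\beta_p$ are nonzero. Convergence of the absolute
overlaps without this assumption is the subject of recent work of Aronow and
Lopatto \cite{AL}, on which none of our proofs depends.

\begin{theorem}\label{joint}
Assume {\rm(A)}, or assume {\rm(B)} and \eqref{C}. Let $(r_{\ell,\ell'})$ have
law $Q_\nu$. Given this array, let $(y_\ell)$ be centered Gaussian with
covariance $(v_\beta(r_{\ell,\ell'}))$. Let $(\varepsilon_\ell)$ be
independent symmetric signs if $h=0$, and let $\varepsilon_\ell=1$ if $s>0$.
Then under $\E\la\cdot\ra$,
$$
\big(R_{\ell,\ell'},\sqrt N\,m(\s^\ell)\big)_{\ell,\ell'\geq1}\longrightarrow
\big(\varepsilon_\ell\varepsilon_{\ell'}r_{\ell,\ell'},
\varepsilon_\ell y_\ell\big)_{\ell,\ell'\geq1}\quad\text{in law}.
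$$
\end{theorem}

This takes the place of Chen's inequality below the threshold: in the limit,
two replicas at overlap $q\geq0$ have rescaled magnetizations with covariance
exactly $v_\beta(q)$.

\subsection{The spectral measure of a Gibbs sample}

Let $U_k$ be the Chebyshev polynomials of the second kind, so that
\begin{equation}\label{cheb}
\sum_{k\geq0}a^kU_k(x/2)=\frac1{1-ax+a^2},\qquad|a|<1,\ |x|\leq2.
\end{equation}
The next result needs neither (A) nor \eqref{C}.

\begin{theorem}\label{spectral}
For every $k\geq1$ and $\eta>0$,
$$
\E\Big\la I\Big(\Big|\frac1N\s\cdot U_k(W/2)\s
-(k+1)b^k\int_0^1\hat\nu(q)^kdq\Big|>\eta\Big)\Big\ra^{SK}\leq Ke^{-N/K}.
$$
\end{theorem}

If $(x_j,u_j)$ are the eigenvalues and unit eigenvectors of $W$, this
determines the limit of $N^{-1}\sum_j(\s\cdot u_j)^2\delta_{x_j}$. The case
$k=1$ is the usual formula for the two-spin energy. The proof perturbs $W$ by
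a power of itself. A variational formula for two-spin models with such
orthogonally invariant couplings is given in the preprint \cite{OAI}. We need
only the first order in the perturbation, and we obtain it directly.

\section{Proofs}\label{proofs}

Section \ref{cascades} contains the computation on a Ruelle cascade. Section
\ref{gauge} reduces \eqref{frac} to an estimate for a weak Gaussian field. In
Section \ref{moments} we show that the spectral moments of a Gibbs sample
concentrate. The weak field estimate is proved under (A) in Section
\ref{caseA} and under (B) in Section \ref{caseB}. The theorems are deduced in
Section \ref{final}.

\subsection{Cascades with a quadratic weight}\label{cascades}

We regard $\Sigma_N/\sqrt N$ as a subset of the unit sphere of a Hilbert
space. Let $\mathcal M_0$ be the dense set of finitely supported
$\zeta\in\mathcal M$ that charge both $0$ and $1$. For $\zeta\in\mathcal M_0$
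with atoms $0=q_0<\cdots<q_k=1$, put $\zeta_j=\zeta([0,q_j])$. The Ruelle
cascade with parameters $\zeta_0,\ldots,\zeta_{k-1}$ puts random weights
$w_\alpha$, $\alpha\in\mathbb N^k$, on unit vectors with overlaps
$q_{\alpha\wedge\alpha'}$, where $\alpha\wedge\alpha'$ is the length of the
common initial segment. Let $Q_\zeta$ be the law of the overlaps of
independent samples from it. We use the following standard facts
\cite[Chapters 1--4]{PanB}, which rest on \cite{BS,Pan13}.

\begin{itemize}
\item[(F1)] The map $\zeta\mapsto Q_\zeta$ extends continuously to
$\mathcal M$, and each $Q_\zeta$ is ultrametric. An exchangeable positive
semidefinite array with unit diagonal that satisfies the Ghirlanda-Guerra
identities has law $Q_\zeta$, where $\zeta$ is the law of $R_{1,2}$.

\item[(F2)] Take a random probability measure on the sphere and an independent
centered Gaussian field $y$ whose covariance is a fixed continuous function of
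the overlap. Then $\E\ln\la e^y\ra$ and $\E\ln\la2\cosh(y+h)\ra$ are uniformly
continuous functions of the law $Q$ of the overlap array. If $y^{(1)}$ and
$y^{(2)}$ have covariances $\xi'(R_{1,2})$ and $\theta(R_{1,2})$, then
$$
\mathcal A(Q):=\E\ln\la2\cosh(y^{(1)}+h)\ra-\E\ln\la e^{y^{(2)}}\ra
$$
satisfies $\mathcal A(Q_\zeta)=\mathcal P(\zeta)$.

\item[(F3)] Let $\zeta\in\mathcal M_0$. Attach to each edge of the tree from
depth $j$ to depth $j+1$ an independent copy of
$\eta_j\sim N(0,q_{j+1}-q_j)$, and let $Y(\alpha)$ be the sum along the branch
$\alpha$. For continuous $\phi$ of at most linear growth, put $\phi_k=\phi$
and $\phi_j(y)=\zeta_j^{-1}\ln\E\exp\zeta_j\phi_{j+1}(y+\eta_j)$. Then
$\E\ln\sum_\alpha w_\alpha e^{\phi(Y(\alpha))}=\phi_0(0)$. Samples from the
weights proportional to $w_\alpha e^{\phi(Y(\alpha))}$ still have overlap law
$Q_\zeta$. Given their overlaps, the partial sums along their branches form a
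tree-indexed Markov chain, whose step from $y$ at depth $j$ has density
$\exp\zeta_j(\phi_{j+1}(y+\eta_j)-\phi_j(y))$ with respect to the law of
$\eta_j$.
\end{itemize}

\begin{lemma}\label{rpc}
Let $\zeta\in\mathcal M_0$. For $t\geq0$,
\begin{equation}\label{cosh}
\E\ln\sum_\alpha w_\alpha\,2\cosh tY(\alpha)\leq\ln2+t+\hat\zeta(0)t^2/2.
\end{equation}
If $\beta\hat\zeta(0)<1$, the weights $w_\alpha e^{\beta Y(\alpha)^2/2}$ are
summable almost surely, and samples from them have overlap law $Q_\zeta$.
Given the overlaps, the sampled values of $Y$ are centered Gaussian with
covariance $\int_0^{R_{\ell,\ell'}}(1-\beta\hat\zeta(q))^{-2}dq$.
\end{lemma}

\begin{proof}
By (F3), both variables $L_\pm=\ln\sum w_\alpha e^{\pm tY(\alpha)}$ have mean
$\hat\zeta(0)t^2/2$. Given the weights, $L_+-L_-$ is symmetric and has
variance at most $4t^2$ by the Gaussian Poincar\'e inequality. Now
\eqref{cosh} follows from
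$\ln(e^{L_+}+e^{L_-})\leq\ln2+\frac12(L_++L_-+|L_+-L_-|)$.

Put $d_j=1-\beta\hat\zeta(q_j)>0$, so that $d_k=1$ and
$d_{j+1}-d_j=\beta\zeta_j(q_{j+1}-q_j)$. For $\phi(y)=\beta y^2/2$, Gaussian
integration gives $\phi_j(y)=\beta y^2/(2d_j)+\text{const}$. Apply (F3) to
$\min(\phi,L)$ and let $L\to\infty$. By monotone convergence and Scheff\'e's
lemma, its conclusions hold for $\phi$. The chain moves from $y$ at depth $j$
to a Gaussian point with mean $yd_{j+1}/d_j$ and variance
$(q_{j+1}-q_j)d_{j+1}/d_j$. Its position divided by $d_j$ therefore has
independent centered Gaussian increments, with variances
$$
\frac{q_{j+1}-q_j}{d_jd_{j+1}}
=\int_{q_j}^{q_{j+1}}\frac{dq}{(1-\beta\hat\zeta(q))^2}.
$$
Summing over the common part of two branches gives the covariance.
\end{proof}

By a \emph{system} we mean a random probability measure on the sphere together
with a random real function $Y$. Its \emph{law} is that of the array
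$(R_{\ell,\ell'},Y_\ell)$ under $\E\la\cdot\ra$, where $Y_\ell$ is the value at
the $\ell$th sample. To \emph{reweight} it is to multiply the measure by
$e^{\beta Y^2/2}$ and normalize.

\begin{lemma}\label{reweight}
Suppose that the laws of two sequences of systems have the same limit, and
that $Y_1$ is tight in both reweighted sequences. Then for every bounded
continuous function $f$ of finitely many coordinates, the difference between
the expectations of $f$ in the two reweighted sequences tends to zero.
\end{lemma}

\begin{proof}
Replace $\beta Y^2/2$ by $\phi_L(Y)=\min(\beta Y^2/2,L)$. This changes the
reweighted measure, in total variation, by at most the reweighted mass of
$\{\beta Y^2/2>L\}$. The mean of this mass is uniformly small for large $L$.
If $f$ depends on $n$ replicas, its expectation becomes
$\E[\la f\prod_{\ell\leq n}e^{\phi_L(Y_\ell)}\ra/\la e^{\phi_L(Y)}\ra^n]$.
Approximating $x^{-n}$ by polynomials on $[1,e^L]$ shows that this has the
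same limit for the two sequences.
\end{proof}

\subsection{Reduction to a weak Gaussian field}\label{gauge}

Let $\tau$ be uniform on $\Sigma_N$ and let $z$ be standard Gaussian in
$\mathbb R^N$, both independent of the disorder. From now on,
$$
Y(\s)=\frac{z\cdot\s}{\sqrt N},\qquad X_t=\la e^{tY}\ra^{SK},\qquad
\|X\|_\lambda=(\E X^\lambda)^{1/\lambda}.
$$
The map $\sigma_i\mapsto\tau_i\sigma_i$ preserves the overlaps and the law of
the SK Hamiltonian, including its field. Hence, inside $\la\cdot\ra^{SK}$, we
may replace $M$ by $\tau\cdot\s/\sqrt N$ without changing any distribution.
For fixed configurations and fixed $a_1,\ldots,a_n$,
$$
\prod_{i\leq N}\cos\Big(\frac1{\sqrt N}\sum_{\ell\leq n}a_\ell\sigma_i^\ell\Big)
=\exp\Big(-\frac12\sum_{\ell,\ell'\leq n}a_\ell a_{\ell'}R_{\ell,\ell'}\Big)
+O(N^{-1}).
$$
This proves the first part of the next lemma.

\begin{lemma}\label{lindeberg}
Along any subsequence on which the SK overlap array converges, the systems
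$(\la\cdot\ra^{SK},M)$ and $(\la\cdot\ra^{SK},Y)$ have the same limiting law.
In it, the sampled values are conditionally centered Gaussian with covariance
$(R_{\ell,\ell'})$. Furthermore, for $0<\lambda\leq1$ and
$0\leq t\leq\sqrt N$,
\begin{equation}\label{lind}
\Big|\ln\big\|\la e^{tM}\ra^{SK}\big\|_\lambda-\ln\|X_t\|_\lambda\Big|
\leq\frac{Kt^3}{\sqrt N},
\end{equation}
where $K$ is universal.
\end{lemma}

\begin{proof}
Put $x=t/\sqrt N$ and replace the coordinates of $\tau$ by those of $z$ one at
a time. As a function of the $i$th coordinate $u$, the $\lambda$th power of
the Gibbs average is $Bf(xu)$, where $f(y)=(\cosh y+r\sinh y)^\lambda$, and
$B>0$ and $r\in[-1,1]$ are independent of $u$. We have $f(y)\geq e^{-|y|}$ and
$|f'''(y)|\leq K\lambda e^{|y|}$. The first two moments of $\tau_i$ and $z_i$
agree, so each replacement changes the logarithm of the expectation by at most
$K\lambda x^3$.
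\end{proof}

\begin{proof}[Proof of Proposition \ref{threshold}, except for $b\leq\beta_c$]
Take $t=x\sqrt N$ in \eqref{lind}, and let $\lambda\to0$ and then
$N\to\infty$. This gives $F^{SK}(x+h)=F^{SK}(xz_1+h)+O(|x|^3)$. By
\eqref{diff} and the continuity of $\nu$ in $s$,
\begin{equation}\label{smallfield}
F^{SK}(xz_1+h)-F^{SK}(h)=\chi x^2/2+o(x^2).
\end{equation}
So \eqref{envelope} will follow if $u\mapsto F^{SK}(\sqrt u+h)$ is concave.
An infimum of concave functions is concave, so it suffices to treat
$u\mapsto\E\Phi_\zeta(\sqrt u+h,0)$ for $\zeta\in\mathcal M_0$.

We use the GHS inequality of \cite{EMN}: if $V$ is even and smooth, grows
quadratically, and $V'$ is convex on $[0,\infty)$, then
$\ln\int e^{xy-V(y)}dy$ has nonpositive third derivative for $x\geq0$.
Consider the class of smooth even Lipschitz functions $f$ with $f'''\leq0$ on
$[0,\infty)$. Taking $V(y)=y^2/(2a^2)-\gamma f(y)$ shows that this class is
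preserved by $f\mapsto\gamma^{-1}\ln\E e^{\gamma f(\cdot+az_1)}$ for
$a,\gamma>0$. For $f$ in the class, $f'(x)/x$ is nonincreasing on
$(0,\infty)$, so $f(\sqrt u)$ is concave. The function $\Phi_\zeta(\cdot,0)$
is obtained from $\ln\cosh$ by finitely many such operations, and the average
over $h$ is a limit of one more as $\gamma\downarrow0$. This proves
\eqref{envelope}.

Since $F^{SK}(x+h)\geq|x|$, we have $\chi>0$. By \eqref{chen}, the SKFI free
energy equals $F^{SK}(h)$ for $\beta\leq\beta_c$ and is larger for
$\beta>\beta_c$. The statements on $\E\la m^2\ra$ follow because
$N^{-1}\E\ln Z_N$ is convex in $\beta$ with derivative $\E\la m^2\ra/2$.
\end{proof}

Call $\kappa>0$ \emph{admissible} if there are $\lambda,\delta\in(0,1]$ and
$K$ such that, for all large $N$,
\begin{equation}\label{adm}
\|X_t\|_\lambda\leq Ke^{\kappa t^2/2}\qquad(0\leq t\leq\delta\sqrt N).
\end{equation}
This bound remains true if $\lambda$ or $\delta$ is decreased.

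\begin{lemma}\label{transfer}
If $\kappa$ is admissible, then $\chi\leq\kappa$, and \eqref{frac} holds for
every $\beta<1/\kappa$.
\end{lemma}

\begin{proof}
The first claim follows from $\E\ln X_t\leq\ln\|X_t\|_\lambda$ and
\eqref{smallfield}. Fix $\kappa'>\kappa$ with $\beta\kappa'<1$. By
\eqref{lind}, after decreasing $\delta$,
\begin{equation}\label{linear}
\big\|\la e^{tM}\ra^{SK}\big\|_\lambda\leq Ke^{\kappa't^2/2}
\end{equation}
for $0\leq t\leq\delta\sqrt N$. For $\delta\sqrt N\leq t\leq\beta\sqrt N$,
Gaussian concentration and \eqref{envelope} give
$$
\ln\big\|\la e^{tM}\ra^{SK}\big\|_\lambda
\leq\E\ln\la e^{tM}\ra^{SK}+K\lambda N\leq\chi t^2/2+K\lambda N+o(N).
$$
The error is uniform in $t$, since the free energies are $1$-Lipschitz in the
field. After decreasing $\lambda$ and using symmetry, we obtain \eqref{linear}
for all $|t|\leq\beta\sqrt N$.

For each $\s$ there is an integer $j$ with $|j|\leq\sqrt N$ and $|M-j|\leq1$,
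and then $M^2\leq2jM-j^2+1$. Hence
$$
\frac{Z_N}{Z_N^{SK}}=\la e^{\beta M^2/2}\ra^{SK}
\leq e^{\beta/2}\sum_{|j|\leq\sqrt N}e^{-\beta j^2/2}\la e^{\beta jM}\ra^{SK}.
$$
Since $x\mapsto x^\lambda$ is subadditive, the $\lambda$th moment is at most
$K\sum_{j\in\mathbb Z}e^{-\lambda\beta(1-\beta\kappa')j^2/2}$. This is finite
for $\beta>0$, and the case $\beta=0$ is trivial.
\end{proof}

\subsection{Concentration of the spectral moments}\label{moments}

Fix $k\geq1$ and put $S_k(\s)=N^{-1}\s\cdot W^k\s$.

\begin{lemma}\label{ibp}
There is a polynomial $P_k$ in finitely many overlaps, depending only on $b$
and $k$, with the following property. For the Hamiltonian
$\frac b2\s\cdot W\s+\epsilon\,\s\cdot W^k\s+H'(\s)$, where $H'$ is
independent of $W$,
$$
|\E\la S_k\ra-\E\la P_k\ra|\leq K|\epsilon|+o(1),
$$
uniformly in $H'$ and $|\epsilon|\leq1$. The same holds with
$\sqrt{N/(N+1)}\,W$ in place of $W$. One can take
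\begin{equation}\label{P2}
P_2=1+b^2(1-3R_{1,2}^2+2R_{1,2}R_{1,3}R_{2,3}).
\end{equation}
\end{lemma}

\begin{proof}
Put $S^j_{\ell,\ell'}=N^{-1}\s^\ell\cdot W^j\s^{\ell'}$. These variables are
bounded by $\|W\|^j$, whose moments are bounded in $N$. Gaussian integration
by parts reads $\E W_{uv}\Psi=N^{-1}\E\partial_{uv}\Psi$, where
$\partial_{uv}$ is the derivative in the direction $e_ue_v^T+e_ve_u^T$. Let
$f$ be a monomial in the variables $S$ on $n$ replicas, and let $j\geq1$ and
$\ell,\ell'\leq n$. In $\E\la S^j_{\ell,\ell'}f\ra$, integrate by parts the
first factor $W$ of $S^j_{\ell,\ell'}$.

The derivatives of its other factors give
$\sum_{i\leq j-2}(N^{-1}\Tr W^i)S^{j-2-i}_{\ell,\ell'}$, plus $N^{-1}$ times a
polynomial in the $S$. The derivative of $f$ gives $N^{-1}$ times such a
polynomial, and the term $\epsilon\,\s\cdot W^k\s$ in the Gibbs weights gives
$\epsilon$ times one. Since $N^{-1}\Tr W^i$ converges in $L^2$ to the
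semicircle moment $c_i$, we obtain
\begin{align*}
\E\la S^j_{\ell,\ell'}f\ra
={}&\sum_{i=0}^{j-2}c_i\E\la S^{j-2-i}_{\ell,\ell'}f\ra+O(|\epsilon|)+o(1)\\
&+b\,\E\Big\la f\Big(\sum_{a\leq n}R_{\ell,a}S^{j-1}_{a,\ell'}
-nR_{\ell,n+1}S^{j-1}_{n+1,\ell'}\Big)\Big\ra.
\end{align*}
The total degree in $W$ is smaller on the right, so iteration defines $P_k$.
For $k=2$ the three steps are, up to the same errors,
\begin{equation}\label{steps}
\begin{gathered}
\E\la S_2\ra=1+b\,\E\la S^1_{1,1}-R_{1,2}S^1_{1,2}\ra,\qquad
\E\la S^1_{1,1}\ra=b\,\E\la1-R_{1,2}^2\ra,\\
\E\la R_{1,2}S^1_{1,2}\ra=2b\,\E\la R_{1,2}^2-R_{1,2}R_{1,3}R_{2,3}\ra.
\end{gathered}
\end{equation}
They give \eqref{P2}.
\end{proof}

Set $s_k(\zeta)=\int P_k\,dQ_\zeta$, a continuous function of $\zeta$.

\begin{proposition}\label{conc}
For every $\eta>0$, we have
$\E\la I(|S_k-s_k(\nu)|>\eta)\ra^{SK}\leq Ke^{-N/K}$.
\end{proposition}

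\begin{proof}
We use the scheme of Aizenman, Sims and Starr \cite{ASS} in the form of
\cite[Chapter 3]{PanB}. Write $F=F^{SK}(h)$ and
$H^0_N=H_N^{SK}+\sum_ih_i\sigma_i$. Let
$\pi_N=N^{1/3}\sum_{p\geq1}2^{-p}x_pg_p$, where the $g_p$ are independent
Gaussian fields with covariances $R_{1,2}^p$ and the $x_p$ are independent and
uniform on $[1,2]$. For $|\epsilon|\leq1$ put
$$
L_N(\epsilon)=\E\ln\sum_{\s}\exp\big(H^0_N(\s)+\epsilon\,\s\cdot W^k\s
+\pi_N(\s)\big).
$$
In Steps 1--3, $K$ does not depend on $\epsilon$, and $o(1)$ refers to
$N\to\infty$ at fixed $\epsilon$. Removing $\pi_N$ changes $L_N$ by
$O(N^{2/3})$, so
\begin{equation}\label{crude}
|L_N(\epsilon)/N-F|\leq K|\epsilon|+o(1).
\end{equation}
Let $\tilde H_N$ consist of the terms of $H^0_{N+1}$ that do not involve the
index $N+1$. Let $\tilde W$ be the upper left $N\times N$ block of the
coupling matrix $W_{N+1}$ of size $N+1$. For the Hamiltonian
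$\tilde H_N+\epsilon\,\s\cdot\tilde W^k\s+\pi_N$, denote by
$\tilde L_N(\epsilon)$ the mean log partition function, by
$\la\cdot\ra^\sim$ the Gibbs average, and by $Q_{N,x}$ the overlap law given
$x=(x_p)$.

\medskip\noindent\emph{Step 1: adding a spin.} We claim that
\begin{equation}\label{ass}
L_{N+1}(\epsilon)-L_N(\epsilon)\geq\E_x\mathcal A(Q_{N,x})-K|\epsilon|-o(1).
\end{equation}
Write $\bar\s=(\s,\sigma_{N+1})$. In $L_{N+1}$ we may replace
$\pi_{N+1}(\bar\s)$ by $\pi_N(\s)$ at a cost $o(1)$, by Gaussian
interpolation, because their covariances differ by $O(N^{-1/3})$. Put
$$
\Gamma(\bar\s)=H^0_{N+1}(\bar\s)-\tilde H_N(\s),\qquad
\Delta(\bar\s)=\bar\s\cdot W_{N+1}^k\bar\s-\s\cdot\tilde W^k\s,
$$
and let $\la\cdot\ra^\sim$ also average uniformly over $\sigma_{N+1}$. The
Gaussian field $\Gamma$ is independent of $\la\cdot\ra^\sim$ and has
covariance $\sigma_{N+1}^1\sigma_{N+1}^2(\xi'(R_{1,2})+s^2)+O(1/N)$. Let
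$(w,w_0)$ be the last column of $W_{N+1}$. Then $\Delta$ is a sum of boundedly
many products of the quantities $\s\cdot\tilde W^jw$, $w\cdot\tilde W^jw$,
$w_0$ and $\sigma_{N+1}$. This column is independent of $(\tilde W,\s)$ under
$\E\la\cdot\ra^\sim$, so all moments of $\Delta$ are bounded. By the
inequalities of Jensen and H\"older,
$$
\E\ln\frac{\la e^{\Gamma+\epsilon\Delta}\ra^\sim}{\la e^\Gamma\ra^\sim}
\geq-|\epsilon|\,\E\big[\la|\Delta|e^\Gamma\ra^\sim\la e^{-\Gamma}\ra^\sim\big]
\geq-K|\epsilon|.
$$
Another interpolation removes the $O(1/N)$ in the covariance of $\Gamma$ and
gives
\begin{equation}\label{ass1}
L_{N+1}\geq\tilde L_N+\E\ln\la2\cosh(y^{(1)}+h)\ra^\sim-K|\epsilon|-o(1).
\end{equation}

Next, realize $H_N^0$ by adding independent Gaussian variables to the
interaction coefficients of $\tilde H_N$. The added field has covariance
$\theta(R_{1,2})+O(1/N)$. In this coupling, $\tilde W=\frac N{N+1}W+G$, where
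$G$ is a centered Gaussian matrix, independent of $(H_N^0,W)$, with
$\E\|G\|^j\leq K_jN^{-j/2}$. The terms of $\tilde W^k$ that are linear in $G$
have mean zero, so
$$
\|\E_G\tilde W^k-W^k\|\leq K(1+\|W\|)^k/N.
$$
By Jensen's inequality in $G$, replacing $W^k$ by $\tilde W^k$ in the
definition of $L_N$ decreases it by at most $K|\epsilon|$. Therefore
$$
L_N\leq\tilde L_N+\E\ln\la e^{y^{(2)}}\ra^\sim+K|\epsilon|+o(1).
$$
Together with \eqref{ass1}, this proves \eqref{ass}. The same coupling gives
$|L_N-\tilde L_N|\leq K\sqrt N$.

\medskip\noindent\emph{Step 2: most sizes.} By the Poincar\'e inequality, the
log partition function of $\la\cdot\ra^\sim$ has variance at most $KN$ given
$x$, uniformly over $x_p\in[0,3]$. By \cite[Theorem 3.2]{PanB}, the
Ghirlanda-Guerra identities then hold asymptotically, on average over $x$. By
(F1) and compactness, the distance from $Q_{N,x}$ to
$\{Q_\zeta:\zeta\in\mathcal M\}$ tends to zero in probability.

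Since $\nu$ is the unique minimizer of $\mathcal P$, for each $\eta>0$ there
is $c_\eta>0$ with
$$
\mathcal P(\zeta)\geq F+c_\eta\big(|s_k(\zeta)-s_k(\nu)|-\eta\big)_+
\qquad(\zeta\in\mathcal M).
$$
Put $\omega_N(\epsilon)=\E_x|\int P_k\,dQ_{N,x}-s_k(\nu)|$. From \eqref{ass}
and (F2),
\begin{equation}\label{incr}
L_{N+1}(\epsilon)-L_N(\epsilon)\geq
F+c_\eta(\omega_N(\epsilon)-\eta)_+-K|\epsilon|-o(1).
\end{equation}
Summing and using \eqref{crude}, we get
$\limsup_NN^{-1}\sum_{n\leq N}\omega_n(\epsilon)\leq\eta+K|\epsilon|/c_\eta$.
By Lemma \ref{ibp},
$$
\Big|\frac1n\frac{d\tilde L_n}{d\epsilon}-s_k(\nu)\Big|
\leq\omega_n(\epsilon)+K|\epsilon|+o(1).
$$
Let $e_n(\epsilon)=L_n(\epsilon)/n-F-\epsilon s_k(\nu)$. Integrate the last
inequality from $0$ to $\epsilon$ and apply the reverse Fatou lemma, which is
allowed because $\omega_n$ is bounded. Since $\eta$ is arbitrary,
\begin{equation}\label{cesaro}
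\limsup_{N\to\infty}\frac1N\sum_{n\leq N}|e_n(\epsilon)|=o(|\epsilon|)
\qquad(\epsilon\to0).
\end{equation}

\medskip\noindent\emph{Step 3: all sizes.} By \eqref{incr}, there is
$K_1\geq1$ such that, for each $\epsilon\neq0$ and all large $n$,
$(n+1)e_{n+1}-ne_n\geq-K_1|\epsilon|$. Let $0<a\leq1$, and suppose that
$e_N\geq a|\epsilon|$ for infinitely many $N$. For large such $N$, we have
$e_n\geq a|\epsilon|/4$ whenever $N\leq n\leq N+aN/(2K_1)$. The left side of
\eqref{cesaro} is then at least $a^2|\epsilon|/(16K_1)$, which is impossible
for small $|\epsilon|$. After removing $\pi_N$, we conclude that
\begin{equation}\label{laplace}
\limsup_{N\to\infty}\frac1N\E\ln\big\la e^{\epsilon N(S_k-s_k(\nu))}\big\ra^{SK}
\leq o(|\epsilon|)\qquad(\epsilon\to0).
\end{equation}

\medskip\noindent\emph{Step 4: concentration.} On the convex set
$\{\|W\|\leq3\}$, whose complement has probability at most $Ke^{-N/K}$, the
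logarithm in \eqref{laplace} is a $K\sqrt N$-Lipschitz function of the
standard Gaussian disorder. Apply Gaussian concentration to a Lipschitz
extension, whose mean differs from that of the logarithm by $o(N)$. For small
fixed $|\epsilon|$, the logarithm is then at most $|\epsilon|\eta N/2$ outside
an event of probability $Ke^{-N/K}$. Markov's inequality for
$\la\cdot\ra^{SK}$, used with both signs of $\epsilon$, completes the proof.
\end{proof}

Since $\|W\|\to2$, the numbers $s_k(\nu)$ are the moments of a probability
measure $\rho$ on $[-2,2]$. We also note that Step 4, with \eqref{diff} in
place of \eqref{laplace}, gives the known estimate
\begin{equation}\label{energy}
\E\Big\la I\Big(\Big|\frac{H_{N,p}}N-\beta_p\Big(1-\int q^{2p}d\nu\Big)\Big|
>\eta\Big)\Big\ra^{SK}\leq Ke^{-N/K}.
\end{equation}

\subsection{An application of the Ghirlanda-Guerra identities}\label{caseA}

We will build up the field $tY$ in steps of fixed size. The cost of one step
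is computed under the tilted measures
$$
\E_{\lambda,t}[\,\cdot\,]=\frac{\E[X_t^\lambda\,\cdot\,]}{\E X_t^\lambda},
\qquad\la\cdot\ra_t=\frac{\la\,\cdot\,e^{tY}\ra^{SK}}{X_t}.
$$
Tilting the disorder by a power of a partition function appears in
\cite{Tal07}, and integration by parts for two systems with common disorder
appears in \cite{CP}.

\begin{lemma}\label{stable}
Suppose that all $\beta_p$ are nonzero, $0\leq\lambda_N\to0$ and
$t_N=o(\sqrt N)$. Then every subsequential limit of the overlap array under
$\E_{\lambda_N,t_N}\la\cdot\ra_{t_N}$ has the form
$(\varepsilon_\ell\varepsilon_{\ell'}r_{\ell,\ell'})$, where $r$ has law
$Q_\nu$ and the $\varepsilon_\ell$ are signs, possibly dependent on $r$. For
$\lambda_N=t_N=0$, the same holds for every mixture satisfying \eqref{C}.
\end{lemma}

\begin{proof}
The density of $\E_{\lambda,t}\la\cdot\ra_t$ with respect to
$\E\la\cdot\ra^{SK}$, for one replica, is
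$\Lambda=X_t^{\lambda-1}e^{tY}/\E X_t^\lambda$. By Jensen's inequality,
$\E X_t^\lambda\geq1$ and
$$
\E\la\Lambda^2\ra^{SK}\leq\big(\E X_t^{-4(1-\lambda)}\big)^{1/2}
\big(\E X_{2t}^2\big)^{1/2}\leq e^{8t^2}=e^{o(N)}.
$$
The variables $H_{N,p}/N$ and $S_2$ have bounded fourth moments under
$\E\la\cdot\ra^{SK}$. By H\"older's inequality, \eqref{energy} and Proposition
\ref{conc}, they converge to the same constants in $L^1$ of the tilted
measure. In the same way, $\E_{\lambda,t}\|W\|\leq K$.

When we integrate by parts in a coupling under $\E_{\lambda,t}$, the weight
$X_t^\lambda$ contributes an additional term. Its logarithmic derivative is
$\lambda(\la\partial H_N^{SK}\ra_t-\la\partial H_N^{SK}\ra^{SK})$. Thus, for a
bounded function $f$ of the overlaps of $n$ replicas,
$$
\E_{\lambda,t}\Big\la f\,\frac{H_{N,p}(\s^1)}N\Big\ra_t
=\beta_p\E_{\lambda,t}\Big\la f\Big(1+\sum_{\ell=2}^nR_{1,\ell}^{2p}
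-nR_{1,n+1}^{2p}\Big)\Big\ra_t+O(\lambda).
$$
As $\beta_p\neq0$, every limiting array satisfies, for continuous $f$,
$$
n\,\E fR_{1,n+1}^{2p}=\E f\int q^{2p}d\nu+\sum_{\ell=2}^n\E fR_{1,\ell}^{2p}.
$$
So $|R_{1,2}|$ has law $\nu$, and the positive semidefinite array
$(R_{\ell,\ell'}^2)$ satisfies the Ghirlanda-Guerra identities. By (F1),
$r=(|R_{\ell,\ell'}|)$ has law $Q_\nu$. In the last assertion of the lemma,
this is the hypothesis.

It remains to find the signs. The identities \eqref{steps} hold under the
tilted measure with error $O(N^{-1})+O(\lambda(1+\E_{\lambda,t}\|W\|))$. Hence
the limiting array satisfies $\E P_2=s_2(\nu)$. By \eqref{P2},
$$
\E R_{1,2}R_{1,3}R_{2,3}=\E\,r_{1,2}r_{1,3}r_{2,3}
=\E|R_{1,2}R_{1,3}R_{2,3}|,
$$
so the product of the overlaps around every triangle is almost surely
nonnegative. By ultrametricity, $r_{\ell,\ell'}>0$ is an equivalence relation.
Let $\ell_0$ be the least element of the class of $\ell$, and take
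$\varepsilon_\ell=\operatorname{sign}R_{\ell,\ell_0}$.
\end{proof}

\begin{lemma}\label{admA}
If all $\beta_p$ are nonzero, every $\kappa>\chi$ is admissible.
\end{lemma}

\begin{proof}
Fix $T$ with $1+\ln2+\sqrt T+\chi T/2\leq\kappa T/2$, and put
$\psi(u)=\ln\E X_{\sqrt u}^\lambda$. Let $Y'$ be an independent copy of $Y$,
and let $L=\ln\la2\cosh\sqrt TY'\ra_{\sqrt u}\geq0$. The fields
$\sqrt{u+T}\,Y$ and $\sqrt uY+\sqrt TY'$ have the same law, and
$e^{\lambda L}\leq1+\lambda L+\lambda^2e^L$ for $\lambda\leq1$. Therefore
\begin{equation}\label{step}
\psi(u+T)-\psi(u)\leq\ln\E_{\lambda,\sqrt u}\,e^{\lambda L}
\leq\lambda\big(\E_{\lambda,\sqrt u}L+2\lambda e^{T/2}\big).
\end{equation}
The variable $L$ is unchanged if the Gibbs measure is symmetrized under
$\s\mapsto-\s$. Along any sequence with $N\to\infty$, $\lambda\to0$ and
$u/N\to0$, Lemma \ref{stable} shows that the overlap law of the symmetrized
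measure converges to $Q_\nu$ with independent symmetric signs. This is also
the limit of the symmetrized cascades as $\zeta\to\nu$ in $\mathcal M_0$. By
(F2), used without the field $h$, and \eqref{cosh},
$$
\limsup\E_{\lambda,\sqrt u}L\leq\ln2+\sqrt T+\chi T/2.
$$
It follows that there are $\lambda,\delta>0$ for which the right side of
\eqref{step} is at most $\lambda\kappa T/2$ for all large $N$ and all
$u\leq\delta^2N$. Otherwise, the choices $\lambda=\delta=1/j$ would produce a
sequence violating the last display. Finally, $\psi(u)\leq\lambda T/2$ for
$u\leq T$ by Jensen's inequality. Iteration gives
$\psi(u)\leq\lambda(T+\kappa u)/2$ for $u\leq\delta^2N$, which is \eqref{adm}.
\end{proof}

\subsection{Absorbing the CW interaction into the couplings}\label{caseB}

For $\beta<b$ we treat the CW term as a rank one perturbation of $W$ and
condition on the perturbed matrix. This is a Gaussian version of Nishimori's
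gauge argument \cite{Nish}, which is also the source of the bound
$\beta_c\geq b$ in \cite{Pei1}.

\begin{lemma}\label{spike}
Let $0<\beta<b$ and $a=\beta/b$. Put $X=\la e^{\beta Y^2/2}\ra^{SK}$ and
$\la\cdot\ra^*=X^{-1}\la\,\cdot\,e^{\beta Y^2/2}\ra^{SK}$. Then
$\sup_N\E X^\lambda<\infty$ for some $\lambda\in(0,1]$. Under
$\E\la\cdot\ra^*$, the variable $Y$ converges in law to a centered Gaussian
variable with variance $\int(1-ax+a^2)^{-1}\rho(dx)$.
\end{lemma}

\begin{proof}
Let $J=W+azz^T/N$ and $A=(1+a^2)\mathrm{Id}-aJ$. Then $\la\cdot\ra^*$ is the
SK Gibbs average with $J$ in place of $W$. Under $\E\la\cdot\ra^*$, the
vectors $z$ and $\s$ are therefore conditionally independent given $J$. The
joint density of $(J,z)$ is proportional to
$\exp(-\frac N4\Tr(J-azz^T/N)^2-\frac12|z|^2)$. Expanding the square shows
that the conditional density of $z$ is proportional to
\begin{equation}\label{post}
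e^{-z\cdot Az/2}\,\varphi(z),\qquad
\varphi(z)=\exp\Big(-\frac{a^2(|z|^2-N)^2}{4N}\Big).
\end{equation}

Put $\eta=(1-a)^2/2$ and
$$
\mathcal E=\{\|J\|\leq2+\eta,\ |\Tr A^{-1}-N|\leq\sqrt N\}.
$$
On $\mathcal E$ the spectrum of $A$ lies in $[\eta,5]$. We claim that
$\mathbb P(\mathcal E^c)\leq Ke^{-N/K}$. Outside an exponentially small event,
$a|z|^2\leq N$, and then $W\leq J\leq W+ee^T$ with $e=z/|z|$. The largest
eigenvalue of $W+ee^T$ tends to $2$ \cite{CDF}, and Gaussian concentration
gives the bound on $\|J\|$. Let $f$ be smooth and compactly supported, with
$f(x)=(1-ax+a^2)^{-1}$ for $|x|\leq2+\eta$. Its integral against the
semicircle law is $1$, so $\E\Tr f(W)=N+O(1)$ \cite{Sch}. Also, $\Tr f(W)$ is
a $K$-Lipschitz function of $(g_{i,j})$, and $|\Tr f(J)-\Tr f(W)|\leq K$ by
interlacing. Gaussian concentration now proves the claim.

Fix $J\in\mathcal E$ and let $\gamma=N(0,A^{-1})$. We have
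$$
\int(|z|^2-N)^2d\gamma=(\Tr A^{-1}-N)^2+2\Tr A^{-2}\leq KN,
$$
so $\int\varphi\,d\gamma\geq1/K$ by Jensen's inequality. The law \eqref{post}
is thus at most $K\gamma$. For fixed $\s$, the law of $Y$ under $\gamma$ is
$N(0,V)$, where $V=N^{-1}\s\cdot A^{-1}\s\in[1/5,1/\eta]$. By Jensen's
inequality,
$$
X^\lambda=\big(\la e^{-\beta Y^2/2}\ra^*\big)^{-\lambda}
\leq\la e^{\lambda\beta Y^2/2}\ra^*,
$$
so $\E X^\lambda I(\mathcal E)\leq K$ for small $\lambda$. Since
$X\leq e^{\beta|z|^2/2}$, we also have
$\E X^\lambda I(\mathcal E^c)\leq(1-2\lambda\beta)^{-N/4}
\mathbb P(\mathcal E^c)^{1/2}\leq K$ for small $\lambda$. This proves the
first assertion. The same domination shows that $Y$ is tight under
$\E\la\cdot\ra^*$.

Next, fix $J\in\mathcal E$ and $\s$, and write $z=z'+Yu$ with
$u=A^{-1}\s/(V\sqrt N)$. Then $|u|\leq K$, and $z'$ is independent of $Y$
under $\gamma$. The difference $|z|^2-|z'|^2=2Yu\cdot z-Y^2|u|^2$ is bounded
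in $L^1(\gamma)$, and $\varphi$ is a $KN^{-1/2}$-Lipschitz function of
$|z|^2$. Hence $\int|\varphi(z)-\varphi(z')|\,d\gamma\leq KN^{-1/2}$. The
conditional law of $Y$ given $(J,\s)$ is therefore within $KN^{-1/2}$ of
$N(0,V)$ in total variation.

It remains to find the limit of $V$. Under $\E\la\cdot\ra^{SK}$, the vector
$z$ is independent of $(W,\s)$. Each term in the expansion of
$N^{-1}\s\cdot(J^k-W^k)\s$ contains two factors of the form
$N^{-1}z\cdot W^j\s$, which tend to zero, and its other factors are tight. By
Proposition \ref{conc}, $N^{-1}\s\cdot J^k\s\to s_k(\nu)$ in probability. This
remains true under $\E\la\cdot\ra^*$, since for every event $B$ and $L>0$,
$$
\E\la I(B)\ra^*\leq e^{\beta L^2/2}\E\la I(B)\ra^{SK}+\E\la I(|Y|>L)\ra^*.
$$
Polynomial approximation of $f$ on $[-2-\eta,2+\eta]$ gives
$V\to\int f\,d\rho$ in probability.
\end{proof}

Since $tY\leq\beta Y^2/2+t^2/(2\beta)$, we have $X_t\leq e^{t^2/(2\beta)}X$.
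So Lemma \ref{spike} shows that, for every mixture,
\begin{equation}\label{admB}
\text{every $\kappa>1/b$ is admissible.}
\end{equation}
By Lemma \ref{transfer}, $\chi\leq1/b$. This completes the proof of
Proposition \ref{threshold}.

\subsection{Proofs of the theorems}\label{final}

Assume (A) or (B). Lemmas \ref{transfer} and \ref{admA} and \eqref{admB} give
\eqref{frac}, both at $\beta$ and at some $\beta'>\beta$. Let
$\la\cdot\ra_{(u)}$ and $Z_N(u)$ refer to CW strength $u\in[0,\beta]$. Since
$Z_N(\cdot)$ is nondecreasing, Jensen's inequality gives
\begin{equation}\label{ui}
\E\la e^{\lambda(\beta'-\beta)M^2/2}\ra_{(u)}
\leq\E\Big(\frac{Z_N(u+\beta'-\beta)}{Z_N(u)}\Big)^\lambda
\leq\E\Big(\frac{Z_N(\beta')}{Z_N^{SK}}\Big)^\lambda\leq K.
\end{equation}

\begin{proof}[Proof of Theorem \ref{joint}]
We first check that the SK overlap array converges to
$(\varepsilon_\ell\varepsilon_{\ell'}r_{\ell,\ell'})$, with the signs
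specified in the theorem. Use Lemma \ref{stable} with $\lambda_N=t_N=0$. If
$h=0$, the Gibbs measure is symmetric, so the signs can be taken independent
and symmetric. If $s>0$, the limiting overlaps are nonnegative by Talagrand's
positivity theorem \cite[Chapter 14]{TalB}.

By Lemma \ref{lindeberg}, the system $(\la\cdot\ra^{SK},M)$ now has the same
limiting law as the cascade with the field $Y(\alpha)$ when $\zeta\to\nu$ in
$\mathcal M_0$. If $h=0$, we symmetrize the cascade and extend $Y$ as an odd
function. Reweighting the first system gives the SKFI Gibbs measure, under
which $M$ is tight by \eqref{ui}. Since $\hat\zeta\to\hat\nu$ uniformly and
$\beta\chi<1$, Lemma \ref{rpc} shows that the reweighted cascades converge to
the law stated in the theorem. Lemma \ref{reweight} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{clt} and \ref{spectral}]
Under (A), Theorem \ref{joint} shows that $M$ converges in law to
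$N(0,v_\beta(1))$. For $\beta=0$ and any mixture, this follows from Lemma
\ref{lindeberg}.

Now let the mixture be arbitrary and let $\beta=ab$ with $0<a<1$. Along any
subsequence on which the SK overlap array converges, apply Lemma
\ref{reweight} to the two systems in Lemma \ref{lindeberg}. The required
tightness comes from \eqref{ui} and Lemma \ref{spike}. We find that, under
$\E\la\cdot\ra$,
\begin{equation}\label{second}
M\longrightarrow N\Big(0,\int\frac{\rho(dx)}{1-ax+a^2}\Big)\quad\text{in law}.
\end{equation}
If all $\beta_p$ are nonzero, then (A) also holds, because $b\leq\beta_c$. In
that case the variance in \eqref{second} equals $v_{ab}(1)$ for all
$a\in(0,1)$. Expanding both in powers of $a$ with \eqref{cheb} gives
\begin{equation}\label{coeff}
\int U_k(x/2)\,\rho(dx)=(k+1)b^k\int_0^1\hat\nu(q)^kdq.
\end{equation}
The left side is a linear combination of $1,s_1(\nu),\ldots,s_k(\nu)$, so for
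fixed $b$ both sides are continuous functions of $\nu$. Every mixture is a
limit of mixtures with the same $\beta_1$ and all $\beta_p$ nonzero, and the
Parisi measures converge. Hence \eqref{coeff} holds for every mixture. With
Proposition \ref{conc}, this proves Theorem \ref{spectral}.

Multiplying \eqref{coeff} by $a^k$ and summing shows that the variance in
\eqref{second} is always $v_\beta(1)$. This gives convergence in law under
(B). In both cases \eqref{ui} gives convergence of all moments. Finally, by
\eqref{ui} and dominated convergence,
$$
\E\ln\frac{Z_N}{Z_N^{SK}}=\frac12\int_0^\beta\E\la M^2\ra_{(u)}\,du
\longrightarrow\frac12\int_0^\beta v_u(1)\,du
=\frac12\int_0^1\frac{\beta\,dq}{1-\beta\hat\nu(q)},
$$
which is \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponents}]
Write $1-\beta\hat\nu(q)=\delta+\beta D(q)$, where
$D(q)=\int_0^q\nu([0,r])\,dr$. The function $D$ vanishes exactly on $[0,c]$,
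so $\delta^2v_\beta(1)\to c$ by dominated convergence. This proves the first
statement.

In the other two cases $c=0$, so for each $\eta>0$ the part of the integral
\eqref{variance} over $[\eta,1]$ stays bounded. In the second case
$D(q)\sim\nu(\{0\})q$ at zero. In the third, \eqref{pei} gives
$D(q)\sim\nu'(0)q^2/2$. It also gives $\beta_c=b$, by Proposition
\ref{threshold}, so Theorem \ref{clt} applies to every $\beta<\beta_c$. The
two asymptotics now follow from
$$
\int_0^\infty\frac{dq}{(\delta+aq)^2}=\frac1{a\delta},\qquad
\int_0^\infty\frac{dq}{(\delta+aq^2)^2}=\frac{\pi}{4\sqrt a\,\delta^{3/2}},
$$
with $a=\beta_c\nu(\{0\})$ and $a=b\nu'(0)/2$, respectively.
\end{proof}

\end{document}
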